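# The Price of Stationarity for Conditional Cost in Stochastic Shortest Paths with a Give-Up Action

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Safety-constrained Conditional-Cost SSP (SCC-SSP), a planner must reach the goal with a prescribed probability and is charged only for successful trajectories. Optimal policies track the accumulated cost, and stationary policies can be worse by an unbounded factor. We ask how much stationarity costs when the agent may give up in every state, and prove that the worst-case factor is $(\log n)^{2-o(1)}$ on $n$ states. For every history-dependent policy, a single stationary policy succeeds at least as often and has conditional cost at most $O(\log^2 n)$ times larger. The result allows cycles and real costs, needs no budget, and is uniform in the safety threshold. Conversely, for every threshold in $(0,1)$, there are acyclic instances on which even mixtures of stationary policies lose a factor $\Omega(\log^2 n/\log\log n)$. When giving up is the only decision, a mixture of two stationary policies matches this lower bound.

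## 1 Introduction

Roche, Watanabe, and Chanel (2026) introduced SCC-SSP for missions in which the effort spent on a failed attempt is irrelevant. They showed that optimal policies may depend on the accumulated cost, and computed them on an augmented MDP that reaches $1.5\times10^6$ states for a 3300-state benchmark. Their example shows that stationary policies can be suboptimal. An operator deciding whether to deploy the larger policy also needs to know by how much.

In general, there is no bound.

**Example 1.** From $s_0$ the agent pays 1 and moves to $s_1$ or $s_2$ with equal probability. From $s_1$ it pays $M$ and moves to $s_2$. At $s_2$ it may abandon the mission, or pay 1 and reach the goal. For the threshold $1/2$, abandoning exactly the expensive runs gives conditional cost 2. Every feasible stationary policy has conditional cost $2+M/2$.

This gap disappears if the agent may also abandon at $s_1$. Such an option is common: a drone can abort its flight wherever it is. Yet the option does not make memory useless.

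**Example 2.** A route has $N$ stages. In each, a fair coin decides whether the agent passes through a detour state of cost 1. All other costs are negligible, and the threshold is $(N+1)/2^N$. Giving up at the second detour is feasible and costs less than 1. A stationary policy that continues at the $i$-th detour with probability $q_i$ needs $\prod_i(1+q_i)\ge N+1$. Its conditional cost is
$$\sum_i \frac{q_i}{1+q_i}\ \ge\ \frac12\sum_i\log_2(1+q_i)\ \ge\ \frac12\log_2(N+1).$$

We therefore ask how far the freedom to give up can replace the memory of past costs. We make three contributions:

- We prove that one stationary policy always comes within a factor $O(\log^2 n)$ of any given policy, with no loss of success probability (Section 4).
- We construct instances that force a factor $\Omega(\log^2 n/\log\log n)$, even for mixtures of randomized stationary policies (Section 5).
- We show that the latter order is exact for mixtures when the only decision is whether to continue (Section 4).

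## 2 Background and Related Work

### Definitions

We consider a finite goal-oriented MDP $\langle S,A,T,c,\mathcal G\rangle$. Goal states and dead-ends are *terminal*. There are $n\ge2$ non-terminal states, including the initial state $s_0$. Throughout,
$$m=\lfloor\log_2 n\rfloor+2\ge3 .$$

Let $C$ be the total cost of a trajectory. The success probability, success-weighted cost and conditional cost of a policy $\pi$ are
$$P^\pi=\mathbb E^\pi[\mathbf 1_{\rm succ}],\qquad V^\pi=\mathbb E^\pi[C\,\mathbf 1_{\rm succ}],\qquad E_c^\pi=V^\pi/P^\pi .$$
SCC-SSP minimizes $E_c^\pi$ subject to $P^\pi\ge P_{th}$ over all randomized history-dependent policies. A *stationary* policy assigns one fixed action distribution to each state. A *mixture* draws a policy once, before execution.

### Related Work

**Conditional Objectives.** S3P (Teichteil-Königsbuch 2012) minimizes conditional cost among the safest policies. Baier et al. (2017) showed that maximizing a conditional expected reward requires counters and is PSPACE-hard, and Piribauer and Baier (2019) treated weights of both signs. These papers and Roche, Watanabe, and Chanel (2026) study optimal policies and their computation. We know of no earlier approximation guarantee for stationary policies under a general threshold.

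**Give-Up Actions.** Abandoning a mission is a standard device in planning with dead-ends (Kolobov, Mausam, and Weld 2012). There it keeps an unconditional expectation finite. Here it selects the trajectories that enter the conditional expectation.

**Removing History Dependence.** Occupation measures reduce constrained MDPs to stationary policies (Altman 1999). Related reductions exist for killed and stopped processes (Carmona, Laurière, and Lions 2024; Sokolov 2026), but the resulting rules can read a clock. For other constrained criteria, stationary policies can lose almost the entire value (Gan and Mandal 2026; Omidi et al. 2026).

**Borrowed Tools.** We use the classical fact that exponential utilities admit stationary optimal policies (Howard and Matheson 1972), and a discrete form of Kac's moment argument (Fitzsimmons and Pitman 1999). The lower bound uses a Doob transform. Its graph, with edges at every dyadic scale, is inspired by depth-robust graphs and depth reduction (Erdős, Graham, and Szemerédi 1975; Valiant 1977).

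## 3 The Price of Stationarity

### Main Results

**Assumption 1 (Give-up action).** *Every non-terminal state has, besides its ordinary actions, an action that leads surely to a dead-end. The cost of an ordinary action is a real number $c(s,a)>0$.*

Costs that depend on the successor can be modeled by placing an intermediate state on each transition. These states count toward $n$ and must also allow giving up. All three theorems use Assumption 1.

**Theorem 1 (Upper bound).** *For every policy $\sigma$ with $P^\sigma>0$ and $V^\sigma<\infty$, there is a stationary policy $\pi$ with*
$$P^\pi\ge P^\sigma\qquad\text{and}\qquad V^\pi\le 5760\,m^2\,V^\sigma .$$
*In particular, $E_c^\pi\le O(\log^2 n)\,E_c^\sigma$.*

**Theorem 2 (Pure stopping).** *If every non-terminal state has one ordinary action, a mixture of two stationary policies satisfies the conclusion of Theorem 1 with the factor $O(\log^2 n/\log\log n)$.*

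**Theorem 3 (Lower bound).** *For every integer $J\ge32$ and every $P_{th}\in(0,1)$, there is a feasible acyclic instance with $n=4^J+1$ and one ordinary action per non-terminal state, on which every feasible mixture of stationary policies has conditional cost at least*
$$\frac{J^2}{768\,(2\log_2J+6)}$$
*times the optimum.*

### Why Standard Reductions Fall Short

**Occupation measures lose the conditional cost.** Matching the occupation measure of a policy preserves its success probability, but not the correlation between cost and success. Applied to the optimal policy of Example 1, it yields conditional cost $2+M/2$, even if giving up is allowed everywhere.

**Uniform discounting loses a linear factor.** One could give up at a constant rate per unit of cost. In Example 2, make each detour $2^N$ times as likely as the direct passage, and let $P_{th}$ be the probability of at most one detour. A common continuation probability $q$ must satisfy $(1+2^Nq)^N\ge1+N2^N$. Then $2^Nq\ge1$, and the conditional cost is at least $N/2$.

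The rate must therefore vary across the MDP.

## 4 Policy Construction

We seek give-up rates that meet the success requirement and are *stable*: lowering them slightly does not increase any success probability too much. We first show that stable rates give small conditional cost. We then show that an unstable rate can be replaced by one that favors half as many state-action pairs. This can happen only $O(\log n)$ times.

### Give-Up Rates

A *pair* is a non-terminal state with an ordinary action. A *rate* $\alpha$ maps pairs to $(0,\infty]$. Write $q_\alpha(s,a)=e^{-\alpha(s,a)c(s,a)}$ and $T_{s,a}f=\sum_{s'}T(s,a,s')f(s')$. Let $b_\alpha$ be the unique solution of
$$b_\alpha(s)=\max_a\,q_\alpha(s,a)\,T_{s,a}b_\alpha, \tag{1}$$
with value 1 on goals and 0 on dead-ends. Put $Z(\alpha)=b_\alpha(s_0)$.

Equation (1) is a discounted Bellman equation, so the following facts are standard.

- The value $b_\alpha(s)$ is the maximum, over all policies started at $s$, of $\mathbb E[\prod_t q_\alpha(s_t,a_t)\,\mathbf 1_{\rm succ}]$.
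- It is continuous and non-increasing in $\alpha$.
- Any function satisfying (1) and its boundary conditions with "$\le$" is at most $b_\alpha$.

A *rule* $\rho$ assigns a distribution over ordinary actions to each non-terminal state. It is *$\alpha$-greedy* if it uses only maximizers of (1). The stationary policy $\rho[\alpha]$ draws $a$ from $\rho$, executes it with probability $q_\alpha(s,a)$, and otherwise gives up. Its success probability from $s$ is at most $b_\alpha(s)$, with equality if $\rho$ is $\alpha$-greedy.

**Definition 1 (Tame rate).** *A rate $\alpha$ is $R$-tame if $\alpha>1/(2R)$ and, for every $\alpha$-greedy $\rho$, the conditional cost of $\rho[\alpha]$ is at most $R$ from every maximizing pair $(s,a)$ with $b_\alpha(s)>0$.*

**Lemma 1 (Stability controls cost).**
*(i) If $\alpha>\varepsilon>0$, $Y\ge1$ and $b_{\alpha-\varepsilon}\le e^Yb_\alpha$, then $\alpha$ is $(Y/\varepsilon)$-tame.*
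*(ii) If $\alpha$ is $R$-tame and $\rho$ is $\alpha$-greedy, then $\pi=\rho[\alpha-1/(2R)]$ satisfies*
$$V^\pi\le 8R\,\big(P^\pi-Z(\alpha)\big).$$

*Proof.* Let $\hat{\mathbb E}$ denote expectation under $\rho[\alpha]$ conditioned on success.

(i) From a maximizing pair at $s$, we have $\hat{\mathbb E}[e^{\varepsilon C}]\le b_{\alpha-\varepsilon}(s)/b_\alpha(s)\le e^Y$. Apply Jensen's inequality.

(ii) If $Z(\alpha)=0$, both sides vanish. Otherwise let $c_t$ be the cost of step $t$ and $C_t=\sum_{i\ge t}c_i$. Telescoping gives $C^{k+1}\le(k+1)\sum_tc_tC_t^k$. The conditioned sequence of pairs is a Markov chain. By induction on $k$, for all starting pairs at once,
$$\hat{\mathbb E}[C^{k+1}]\le(k+1)!\,R^k\,\hat{\mathbb E}[C].$$
With $\eta=1/(2R)$, this yields $\hat{\mathbb E}[Ce^{\eta C}]\le\sum_{k\ge0}(k+1)2^{-k}\,\hat{\mathbb E}[C]=4\hat{\mathbb E}[C]$. Hence
$$V^\pi=Z(\alpha)\hat{\mathbb E}[Ce^{\eta C}]\le4Z(\alpha)\hat{\mathbb E}[C],\qquad P^\pi-Z(\alpha)=Z(\alpha)\hat{\mathbb E}[e^{\eta C}-1]\ge\eta Z(\alpha)\hat{\mathbb E}[C].\qquad\square$$

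**Lemma 2 (Meeting a target exactly).** *Let $\alpha\le\omega$ be rates that are infinite on the same pairs. Suppose that $\alpha>\varepsilon>0$, $Y\ge1$, $b_{\alpha-\varepsilon}\le e^Yb_\omega$ and $Z(\omega-\varepsilon)\le p'\le Z(\alpha)$. Then some stationary $\pi$ has*
$$P^\pi=p',\qquad V^\pi\le\frac{8Y}{\varepsilon}\big(p'-Z(\omega)\big).$$

*Proof.* Let $\alpha_t$, for $t\in[0,1]$, run along the segment from $\alpha$ to $\omega$. By monotonicity and Lemma 1(i), every $\alpha_t$ is $R$-tame with $R=Y/\varepsilon$.

The set of $(t,\rho)$ with $\rho$ being $\alpha_t$-greedy is compact and has nonempty convex fibers over $[0,1]$, so it is connected. The success probability of $\rho[\alpha_t-1/(2R)]$ is continuous on this set. It is at least $p'$ at $t=0$ and at most $p'$ at $t=1$, so it equals $p'$ somewhere. At that point, apply Lemma 1(ii) and $Z(\alpha_t)\ge Z(\omega)$. □

### Splitting and Halving

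The next lemma is the central step. In an acyclic MDP, a set of pairs can be split into an early half and a late half. In general, the value function serves as a substitute for a topological order.

**Lemma 3 (Splitting).** *Let $\alpha$ be a rate, and let $u$ be a finite function on pairs with $0<u\le\alpha/2$ and $uc\le H$. For a set $X$ of pairs, write $b_X=b_{\alpha-u\mathbf 1_X}$. Every nonempty $X$ has subsets $X_1,X_2$, each of size at most $|X|/2$, such that for every $\Gamma\ge1$,*
$$b_{X_2}\le\Gamma\,b_\emptyset\quad\Longrightarrow\quad b_X\le2e^H\Gamma\,b_{X_1}.$$

*Proof.* Put $B(s,a)=T_{s,a}b_X$, and let $\theta$ be a median of $B$ on $X$. Take $X_1=X\cap\{B<\theta\}$ and $X_2=X\cap\{B>\theta\}$. Define the convex function
$$\phi(x)=\begin{cases}x^2/(2\theta)&0\le x<\theta,\\ x-\theta/2&x\ge\theta.\end{cases}$$
At each non-terminal state $s$, fix a maximizing action $a$ for $b_X$. Write $b_X(s)=qB$, where $q$ is the corresponding continuation probability. Let $q'$ be the continuation probability of the same pair under $\alpha-u\mathbf 1_{X_2}$.

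We claim that $\phi(qB)\le q'\phi(B)$. If $(s,a)\notin X\setminus X_2$, then $q'=q$, and the claim follows from convexity and $\phi(0)=0$. Otherwise $B\le\theta$, so $\phi(qB)=q^2\phi(B)$. Also $q'=qe^{-uc}\ge q^2$, because $u\le\alpha-u$. This proves the claim.

Jensen's inequality now gives $\phi(b_X(s))\le q'\,T_{s,a}\phi(b_X)$. Since $\phi(0)=0$ and $\phi(1)\le1$, it follows that $\phi(b_X)\le b_{X_2}$.

Consider $d=b_X-2e^H\Gamma b_{X_1}$, which is non-positive on terminal states. If the pair chosen at $s$ lies in $X\setminus X_1$, then $B\ge\theta$, and
$$\Gamma b_{X_1}(s)\ge b_{X_2}(s)\ge q'\,T_{s,a}\phi(b_X)\ge e^{-H}q\,\phi(B)\ge\tfrac12e^{-H}b_X(s).$$
So $d(s)\le0$ at these states. At any other state, the chosen pair has the same rate for $X$ and $X_1$, so $d(s)\le q\,T_{s,a}d$ with $q<1$. Hence $d$ has no positive maximum. □

Whenever a rate $w$ is fixed below, all rates derived from it are infinite where $w$ is. Conditions on rates and costs refer to the remaining pairs.

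**Lemma 4 (Halving).** *Let $w,\omega$ be rates, and let $0<u\le w/2$, $uc\le H$ and $\omega\ge w+u$. Suppose that*
$$w-u\le\alpha'\le w+u\ \text{ and }\ Z(\alpha')\le Z(w)\quad\Longrightarrow\quad b_{\alpha'}\le\Gamma b_\omega. \tag{2}$$
*Then there is a rate $\alpha$ with $w-u+u/m\le\alpha\le w+u$ such that*
$$Z(\alpha)\ge Z(w),\qquad b_{\alpha-u/m}\le2e^H\Gamma^2\,b_\omega .$$

*Proof.* Define $\alpha_{j,X}=w+(1-j/m)u-u\mathbf 1_X$. Call $(j,X)$ *admissible* if $0\le j\le m-1$, $|X|\le n/2^j$ and $Z(\alpha_{j,X})\ge Z(w)$. If $X_0$ consists of the pairs used by a deterministic $w$-greedy rule, then $(0,X_0)$ is admissible.

Choose an admissible $(j,X)$ with $j$ maximal, and put $\alpha=\alpha_{j,X}$. Then $\alpha-u/m=\alpha_{j+1,X}$. If $X=\emptyset$, this rate is at least $w$, and (2) finishes the proof.

Otherwise $j\le m-2$. Apply Lemma 3 to $X$ and the rate $\alpha_{j+1,\emptyset}$. By maximality, $Z(\alpha_{j+1,X_i})<Z(w)$ for $i=1,2$. In the notation of that lemma, (2) gives $b_{X_i}\le\Gamma b_\omega\le\Gamma b_\emptyset$. Therefore $b_X\le2e^H\Gamma b_{X_1}\le2e^H\Gamma^2b_\omega$. □

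### The Core of a Policy

Fix the policy $\sigma$, and write $p=P^\sigma$ and $V=V^\sigma$. We obtain (2) by keeping only the states that $\sigma$ uses often enough on cheap successful runs.

**Lemma 5 (Core).** *For every $\Lambda>0$ there is a set $S_\Lambda$ of non-terminal states with the following property. Let $K_\Lambda=\{(s,a):s\in S_\Lambda,\ c(s,a)\le\Lambda\}$, and let $\alpha\le h/\Lambda$ on $K_\Lambda$, where $h>0$. Then:*

*(i) $Z(\alpha)\ge p-(h+2)V/\Lambda$;*

*(ii) if $\alpha'\le\alpha$ and $Z(\alpha')\le p$, then $b_{\alpha'}\le3ne^{2h}\,b_\alpha$ on $S_\Lambda$.*

*Proof.* Given a set of non-terminal states, let $\mathcal E$ be the event that $\sigma$ succeeds with $C\le\Lambda$ and visits no other non-terminal state. Start with all $n$ states, so that $\mathbb P(\mathcal E)\ge p-V/\Lambda$. While some state $s$ of the set has $\mathbb P(\mathcal E,\text{ visit }s)<V/(n\Lambda)$, delete it. The final set $S_\Lambda$ satisfies
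$$\mathbb P(\mathcal E)\ge p-2V/\Lambda,\qquad\mathbb P(\mathcal E,\text{ visit }s)\ge V/(n\Lambda)\quad(s\in S_\Lambda). \tag{3}$$

Let $z=\mathbb E^\sigma[\prod_tq_\alpha(s_t,a_t)\,\mathbf 1_{\rm succ}]$. On $\mathcal E$, the product is at least $\max(e^{-h},\,1-hC/\Lambda)$. Hence $Z(\alpha)\ge z\ge p-(h+2)V/\Lambda$, which is (i).

For $s\in S_\Lambda$, the runs through $s$ contribute an amount $z_s\ge e^{-h}V/(n\Lambda)$ to $z$. Let $\tau$ be the time of the first visit to $s$, and put $y_s=\mathbb E^\sigma[\prod_{t<\tau}q_\alpha(s_t,a_t);\ \tau<\infty]$. Then $z_s\le y_sb_\alpha(s)$. Following $\sigma$ until $\tau$ and an $\alpha'$-greedy rule afterwards shows that
$$p\ \ge\ Z(\alpha')\ \ge\ z-z_s+y_sb_{\alpha'}(s)\ \ge\ z+z_s\Big(\frac{b_{\alpha'}(s)}{b_\alpha(s)}-1\Big).$$
The ratio is thus at most $1+(h+2)ne^h\le3ne^{2h}$. □

### Proof of Theorem 1

Fix $p'\in(0,p)$. We first construct a stationary policy with $P^\pi=p'$ and $V^\pi\le5760m^2V$.

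**Choosing the scale.** Let $\gamma_\Lambda$ be the rate equal to $1/\Lambda$ on $K_\Lambda$ and infinite elsewhere. We have $Z(\gamma_\Lambda)=0$ for small $\Lambda$, and $Z(\gamma_\Lambda)\ge p-3V/\Lambda$ always. So some power of two satisfies $Z(\gamma_\Lambda)<p'\le Z(\gamma_{2\Lambda})$. Change the unit of cost so that $\Lambda=1$.

For $\beta\ge1/2$, define
$$w=\begin{cases}\min(\beta,1)&\text{on }K_1,\\ \beta&\text{on }K_2\setminus K_1,\\ \infty&\text{elsewhere.}\end{cases}$$
At $\beta=1/2$ we have $w\le\gamma_2$, and $w\to\gamma_1$ as $\beta\to\infty$. By continuity, we can fix $\beta$ with $Z(w)=p'$.

Let $\alpha'\le\omega\le2w$ and $Z(\alpha')\le p$. Lemma 5, with $(\Lambda,h)=(1,2)$ and $(2,4\beta)$, gives
$$Z(\omega)\ge p-4V, \tag{4}$$
$$b_{\alpha'}\le3ne^4\,b_\omega\ \text{ outside }S_2\setminus S_1,\qquad b_{\alpha'}\le3ne^{8\beta}\,b_\omega\ \text{ everywhere}. \tag{5}$$
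Here we used that both functions vanish on non-terminal states outside $S_1\cup S_2$.

**First halving.** Apply Lemma 4 with $u=w/2$, $\omega=2w$, $H=\beta$ and $\Gamma=3ne^{8\beta}$. Since $18n^2\le e^{2m}$, we obtain a rate $\alpha$ with
$$\frac w2+\frac w{2m}\le\alpha\le\frac{3w}2,\qquad Z(\alpha)\ge p',\qquad b_{\alpha-w/(2m)}\le e^{2m+17\beta}\,b_{2w}. \tag{6}$$
If $\beta\le m$, Lemma 2 applies with $\omega=2w$, $\varepsilon=1/(4m)$ and $Y=19m$. By (4), it gives $P^\pi=p'$ and $V^\pi\le2432m^2V$.

**Second halving.** Suppose now that $\beta>m$, so that $w\ge1$. Choose $w'$ on the segment from $\alpha$ to $3w/2$ with $Z(w')=p'$. We will apply Lemma 4 to $w'$ with $u=1/4$, $H=1/2$ and $\omega=w'+1/4\le2w$.

To verify (2), let $w'-1/4\le\alpha'\le\omega$ and $Z(\alpha')\le p'$. The first bound in (5) covers the states outside $S_2\setminus S_1$. For a run started at $s\in S_2\setminus S_1$, let $\tau$ be the first exit time from this set, and define
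$$g(x)=\max_\pi\ \mathbb E_s^\pi\Big[\exp\Big(-\sum_{t<\tau}\big(w'(s_t,a_t)-x\big)c_t\Big)\,b_\omega(s_\tau);\ \tau<\infty\Big]$$
for $-1/4\le x\le\beta/(2m)$. By Hölder's inequality, $\ln g$ is convex. By dynamic programming, $g(-1/4)=b_\omega(s)$.

Every pair of finite rate used before $\tau$ has $w=\beta$. Since $w'\ge\alpha$, monotonicity and (6) give
$$g\big(\beta/(2m)\big)\le b_{\alpha-w/(2m)}(s)\le e^{19\beta}\,g(-1/4).$$
Convexity then yields $g(1/4)\le e^{19m}g(-1/4)$. Applying the first bound in (5) at time $\tau$, we get
$$b_{\alpha'}(s)\le3ne^4\,g(1/4)\le e^{22m}\,b_\omega(s).$$

Thus (2) holds with $\Gamma=e^{22m}$. Lemma 4 gives a rate $\tilde\alpha\le\omega$ with $Z(\tilde\alpha)\ge p'$ and $b_{\tilde\alpha-1/(4m)}\le e^{45m}b_\omega$. Lemma 2, with $\varepsilon=1/(4m)$ and $Y=45m$, and inequality (4) give
$$P^\pi=p',\qquad V^\pi\le8\cdot45m\cdot4m\cdot4V=5760m^2V.$$

**Passing to the limit.** Return to the original unit of cost and let $p'\uparrow p$. Stationary policies form a compact set, so a subsequence of the constructed policies converges to some $\pi$. Each of them succeeds within $N$ steps with probability at least $p'-5760m^2V/(Nc_{\min})$, where $c_{\min}$ is the least ordinary cost.

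Quantities determined by the first $N$ steps are continuous in the policy. Passing to the limit and then letting $N\to\infty$ gives $P^\pi\ge p$. The same truncation, with monotone convergence, gives $V^\pi\le5760m^2V$. □

### Proof of Theorem 2

Put $L=(\ln m)/4$. We may assume $L\ge1$, since Theorem 1 covers bounded $n$. Let
$$R=\max\big\{4m^2/L+18m,\ 2\sqrt m\,(6m+1)\big\}=O(m^2/\ln m).$$
We claim that for each $\Lambda>0$, some stationary policy $\pi_\Lambda$ using only pairs in $K_\Lambda$ satisfies
$$V^{\pi_\Lambda}\le8R\Lambda\,(P^{\pi_\Lambda}-p)+24RV. \tag{7}$$
Rescale so that $\Lambda=1$. Take all rates to be infinite outside $K_1$, and identify a number with the corresponding constant rate on $K_1$. By Lemma 1(ii), it suffices to find an $R$-tame $\alpha$ with $Z(\alpha)\ge p-3V$.

**Case $Z(L)\ge p$.** Choose $\beta\ge L$ with $Z(\beta)=p$. By Lemma 5, Lemma 4 applies with $w=\beta$, $u=H=\beta/2$, $\omega=2\beta$ and $\Gamma=3ne^{4\beta}$. It gives $Z(\alpha)\ge p$ and $b_{\alpha-\beta/(2m)}\le e^{2m+9\beta}b_\alpha$. By Lemma 1(i), $\alpha$ is $R$-tame.

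**Case $Z(L)<p$.** Lemma 5 gives $b_L\le3ne^{4L}b_{2L}$, so the rate $2L$ is $3m$-tame. For the chain that never gives up, define
$$F(s)=\mathbb E_s\big[\min(e^{-C},e^{2L(1-C)});\ \text{success using only }K_1\big].$$
Adding $c$ to $C$ multiplies the minimum by a factor in $[e^{-2Lc},e^{-c}]$. As there is one action per state, $F=b_\alpha$ for some rate with $1\le\alpha\le2L$ on $K_1$. Moreover, $F\le\sqrt m\,b_{2L}$, and $F(s_0)\ge p-3V$ by (3).

From any state $s$, Markov's inequality shows that the rate $2L$ succeeds with $C\le6m$ with probability at least $b_{2L}(s)/2$. The same holds for the smaller rate $\alpha$. So under $\alpha$, conditioned on success, $C\le6m$ has probability at least $1/(2\sqrt m)$.

Cut the run into blocks, ending a block as soon as its cost exceeds $6m$. Each block costs at most $6m+1$, and the conditional expected number of blocks is at most $2\sqrt m$. Hence $\alpha$ is $R$-tame, and (7) follows.

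**Mixing two scales.** Fix $p'\in(0,p)$. We have $P^{\pi_\Lambda}=0$ for small $\Lambda$, and (7) implies $P^{\pi_\Lambda}\ge p-3V/\Lambda$. So some $\Lambda$ has $P^{\pi_\Lambda}<p'\le P^{\pi_{2\Lambda}}$. Mix these two policies so that the success probability is $p'$, and let $\theta$ be the weight of $\pi_{2\Lambda}$. Then
$$\theta\,(P^{\pi_{2\Lambda}}-p')=(1-\theta)(p'-P^{\pi_\Lambda})\le3V/\Lambda .$$
Average the two instances of (7), with $p$ replaced by $p'$. The success-weighted cost of the mixture is at most $48RV$. Let $p'\uparrow p$ as before. □

## 5 Lower Bound

We prove Theorem 3 with a two-layer construction. In the lower layer, a policy that counts its steps collects a given weight at cost $O(\log J)$, whereas a stationary policy pays $\Omega(J)$. The upper layer multiplies the stationary cost by another factor of order $J$, at no expense to the counting policy.

### The Instance

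Take a complete binary tree of height $2J$, with leaves at height 0, ordered from left to right. Give each node $\nu$ a factor
$$\zeta_\nu=\begin{cases}8/J&\text{at a leaf},\\ 1/(128J)&\text{at height }J,\\ 1/2&\text{otherwise.}\end{cases}$$
Count each leaf among its own ancestors. Let $\lambda(\ell)$ be the product of $\zeta$ over the ancestors of the leaf $\ell$. For leaves $\ell<\ell'$, let $\lambda(\ell,\ell')$ be the product over the ancestors of $\ell'$ that are not ancestors of $\ell$. Define recursively $h(\ell)=1+\sum_{\ell'>\ell}\lambda(\ell,\ell')h(\ell')$.

The non-terminal states are $s_0$ and the $4^J$ leaves. With $g$ the goal, the transitions are
$$T(s_0,g)=P_{th}-\eta,\quad T(s_0,\ell)=\eta\lambda(\ell)h(\ell),\quad T(\ell,\ell')=\frac{\lambda(\ell,\ell')h(\ell')}{h(\ell)},\quad T(\ell,g)=\frac1{h(\ell)}.$$
Here $\eta\in(0,P_{th})$ is small enough that the probabilities out of $s_0$ sum to at most 1. The remainder goes to a dead-end. Continuing costs $\eta$ at $s_0$ and 1 at a leaf.

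The factors $h$ cancel along a successful path. If the agent never gives up, it therefore succeeds after visiting exactly a nonempty set $I$ of leaves with probability $\eta\,\mu_{\rm root}(I)$. Here $\mu_\nu(I)$ is the product of $\zeta$ over the union of the tree paths from $\nu$ to $I$.

### Stationary Policies

Let a stationary policy continue with probability $q_\ell$ at $\ell$ and $q_0$ at $s_0$. Summing over nonempty sets of leaves below $\nu$, put
$$U_\nu=\sum_I\mu_\nu(I)\prod_{\ell\in I}q_\ell,\qquad W_\nu=\sum_I|I|\,\mu_\nu(I)\prod_{\ell\in I}q_\ell .$$
Then
$$P^\pi=q_0(P_{th}-\eta+\eta U_{\rm root}),\qquad V^\pi\ge\eta q_0W_{\rm root}. \tag{8}$$
If the children of $\nu$ have values $(U',W')$ and $(U'',W'')$, then
$$U_\nu=\zeta_\nu(U'+U''+U'U''),\qquad W_\nu=\zeta_\nu\big(W'(1+U'')+W''(1+U')\big). \tag{9}$$

For $x,y\ge0$, write $z=(x+y+xy)/2$, and define the linear operator
$$\Delta f=\tfrac12\big[f(x)(1+y)+f(y)(1+x)\big]-f(z).$$
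If $\zeta_\nu=1/2$ and both children satisfy $W\ge f(U)$, then $W_\nu\ge f(U_\nu)+\Delta f$, evaluated at $(x,y)=(U',U'')$.

**Lemma 6.** *Let $\varphi(x)=x\ln(1+2x)$, $\psi(x)=x^2/(1+x)$ and $\iota(x)=x$. Then*
$$\Delta\varphi\ge0,\qquad\Delta(\varphi+2\iota)\ge\psi(z)/2,\qquad\Delta\psi\ge0,\qquad\Delta1\le z.$$

*Proof.* Put $r=x/(1+x)$, $t=y/(1+y)$, $Q=(1+x)(1+y)=1+2z$ and $\theta=r+t-rt=2z/Q$. Substitution gives
$$\frac{2\Delta\varphi}Q=r\ln(1+r)+t\ln(1+t)+t(1-r)\ln(1-r)+r(1-t)\ln(1-t).$$
We have $-(1-r)\ln(1-r)\le r-r^2/2\le\ln(1+r)$, and likewise for $t$. So the right side is at least
$$(r-t)\big(\ln(1+r)-\ln(1+t)\big)\ge(r-t)^2/2 .$$
This proves the first inequality. Since $\Delta\iota=Qrt/2$, it also gives
$$\Delta(\varphi+2\iota)\ge\frac{Q(r+t)^2}4\ge\frac{Q\theta^2}4=\frac{z^2}{1+2z}\ge\frac{\psi(z)}2 .$$

Next, $2\Delta\psi/Q=r^2+t^2-\theta^2/(2-\theta)$. By symmetry, assume $r\ge t$. Cauchy–Schwarz applied to $\theta=r+t(1-r)$ gives
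$$\theta^2\le(r^2+t^2)\big(1+(1-r)^2\big)\le(r^2+t^2)(2-\theta).$$
Finally, $\Delta1=(x+y)/2\le z$. □

**Lemma 7.** *Every stationary policy satisfies $W_{\rm root}\ge\frac{J^2}{768}(3U_{\rm root}-2)$.*

*Proof.* At a leaf, $W=U\le8/J$, so $W\ge\frac J{16}\varphi(U)$. Since $\Delta\varphi\ge0$, this bound propagates upward. At height $J$, both $U$ and $W$ receive an additional factor $1/(64J)$, so
$$W\ge\tfrac J{16}\,U\ln(1+128JU).$$
The expression $U\ln(1+128JU)$ is at least $\varphi(U)$, and also at least $U-1/(64J)$. Hence $W\ge\frac J{48}f_0(U)$ at height $J$, where
$$f_j=\varphi+2\iota+\frac j4\psi-\varepsilon_j,\qquad\varepsilon_j=\frac{J+j}{32J^2}\le\frac1{16J}\qquad(0\le j\le J).$$

Distinguishing $z\ge8\varepsilon_j$ from $z<8\varepsilon_j$ shows that $\varepsilon_jz\le\psi(z)/4+8\varepsilon_j^2$. Lemma 6 therefore gives
$$\Delta f_j\ \ge\ \frac{\psi(z)}2-\varepsilon_jz\ \ge\ \frac{\psi(z)}4-\frac1{32J^2}\ =\ f_{j+1}(z)-f_j(z).$$
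By induction, $W\ge\frac J{48}f_j(U)$ at height $J+j$. At the root, use the tangent bound $\psi(U)\ge(3U-1)/4$ and $\varepsilon_J\le J/16$. □

Now take any feasible mixture, and let $\bar U$ be its average of $q_0U_{\rm root}$. By (8), $\bar U\ge1$, and the success probability is at most $P_{th}\bar U$. By Lemma 7, the success-weighted cost is at least $\eta J^2(3\bar U-2)/768\ge\eta J^2\bar U/768$. Thus
$$E_c\ge\frac{\eta J^2}{768\,P_{th}}. \tag{10}$$

### A Cost-Dependent Policy

Let $k=\lceil2\log_2J\rceil+4$, so that $k-1\le J/2$ for $J\ge32$. We show that
$$U_{\le k}:=\sum_{1\le|I|\le k}\mu_{\rm root}(I)\ge1 .$$

Set every $q_\ell$ equal to one indeterminate $q$. With $G(y)=y+y^2/2$, recursion (9) gives $U=G^{\circ J}(8q/J)/(64J)$ at height $J$. Substituting $G(y)$ into $y^i$ produces the terms $y^i+\frac i2y^{i+1}$, and all other coefficients are nonnegative. So the coefficient of $y^k$ in $G^{\circ J}$ is at least
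$$\binom J{k-1}\frac{(k-1)!}{2^{k-1}}\ge(J/4)^{k-1}.$$
The coefficient of $q^k$ at height $J$ is therefore at least $2^k/(16J^2)\ge1$. Further applications of $G$ do not decrease it, so $U_{\le k}\ge1$.

Consider the policy that continues at its first leaf with probability $1/U_{\le k}$, gives up at its $(k+1)$-st leaf, and otherwise continues. The accumulated cost determines the number of leaves visited, so this policy is cost-dependent. Its success probability is exactly $P_{th}$, and its conditional cost is at most $\eta(k+1)/P_{th}$. Comparing with (10) proves Theorem 3. □

## 6 Conclusion and Future Work

A give-up action in every state reduces the price of stationarity in SCC-SSP from unbounded to $(\log n)^{2-o(1)}$, without relaxing the safety constraint. For pure stopping problems, the worst-case price of mixtures is exactly $\Theta(\log^2n/\log\log n)$, and two components suffice.

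Three limitations remain. For single stationary policies, and for mixtures in general MDPs, the bounds differ by a factor $\log\log n$. The constants are large, so the theorems describe growth with $n$ and do not predict the gaps on particular benchmarks. Finally, the construction starts from a reference policy. Computing a comparable stationary policy directly from the MDP, without forming an augmented state space, is a natural next question.
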